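# A Sublogarithmic Approximation for Single-Cable Buy-at-Bulk Network Design with Protection

Claude

*Autonomous unpublished manuscript*

We study multi-commodity buy-at-bulk network design in the 1+1 protection model. Each of $h$ demand pairs in an undirected graph must be routed on two internally node-disjoint paths, and bandwidth is bought in whole cables of a single capacity. Antonakopoulos, Chekuri, Shepherd and Zhang gave an $O(\log^3 h)$ approximation for this problem and suggested that $O(\log^2 h)$ should be attainable. We give a deterministic polynomial-time $O(\log h/\log\log h)$ approximation, for arbitrary demand values. The same ratio holds for edge-disjoint protection. Our algorithm rounds the natural linear programming relaxation. It bounds the cost of the network and the length of every individual route separately, each within this factor of its fractional value.

*Key words:* buy-at-bulk; network design; 1+1 protection; LP rounding; approximation algorithms

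## 1. Introduction.

Two concerns shape the design of an optical backbone. Capacity comes in large, expensive units, so it pays to gather traffic on few links. Yet a link or node that carries much traffic does much damage when it fails. The usual remedy is *1+1 protection*, which reserves two disjoint routes for every connection. Antonakopoulos, Chekuri, Shepherd and Zhang [2] began the study of approximation algorithms that address both concerns together.

The problem they posed is as follows. We are given an undirected graph $G=(V,E)$ with costs $c_e\ge 0$, a cable capacity $\mu>0$, and $h$ pairs $s_it_i$ of distinct nodes with demands $\mathsf{dem}(i)>0$. A solution chooses for each pair a simple cycle $Q_i$ through $s_i$ and $t_i$, that is, two internally node-disjoint paths between them. Edge $e$ then carries bandwidth $b_e=\sum_{i:\,e\in Q_i}\mathsf{dem}(i)$. In the *single-cable* model, the objective is to minimize
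$$\sum_{e\in E} c_e\lceil b_e/\mu\rceil .$$
We denote the optimum value by OPT.

Throughout, the data are rational, the instance is feasible, and $h\ge4$. We take $G$ to be simple, since parallel edges may be subdivided. We write $c(H)$ for the total edge cost of a subgraph $H$. Logarithms without a subscript are to base 2.

The main theorem of [2] is an $O(\log^3 h)$ approximation for this problem. It finds a junction-structure of low density, removes the pairs which that structure serves, and repeats. One logarithmic factor is lost in showing that a good structure exists, a second in finding it, and a third in the repetition.

### 1.1 Results.

Our main result (Theorem 3.2) is a deterministic $O(\log h/\log\log h)$ approximation for the node-protected multi-commodity single-cable problem. It improves on the ratio of [2] and on the $O(\log^2 h)$ ratio conjectured there. It also matches the ratio that light spanners give for the single-cable problem *without* protection. The guarantee is relative to the natural LP relaxation, so it bounds the integrality gap as well.

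We derive this from a stronger rounding statement (Theorem 3.1). Suppose a fractional solution buys edges of total cost $X$ and routes pair $i$ on cycles of average cost $L_i$. We find cycles $Q_1,\dots,Q_h$ with
$$c\Big(\bigcup_i Q_i\Big)=O\Big(\frac{\log h}{\log\log h}\Big)X
\qquad\text{and}\qquad
c(Q_i)=O\Big(\frac{\log h}{\log\log h}\Big)L_i\quad\text{for every } i .$$

Section 3.5 gives two consequences. One is the same approximation ratio for edge-disjoint protection. The other is a bicriteria approximation for the problem in which each pair has a budget on the cost of its cycle. All these results concern two paths per pair and a single cable type.

### 1.2 Overview of algorithmic ideas.

Without protection, one can charge a solution to two simple lower bounds: the cheapest network that connects the pairs, and the cost of sending each demand on its shortest route. With protection, both bounds can be very weak.

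To see this, let $h=\mu^2$ and take a ring of $h$ unit-cost edges. Beside each ring edge place a detour of cost $\mu$, and put a unit demand between its ends. The ring connects all pairs at cost $h$, and the shortest cycles cost $h(\mu+1)/\mu\le 2h$ at the bulk rate $1/\mu$. However, each pair must either buy its own detour or travel around the ring, so $\mathrm{OPT}=\Omega(h^{3/2})$. Bodwin et al. [5] found an obstruction of this kind for light fault-tolerant spanners.

We therefore work with the LP and define a metric on the *demand pairs*. Two pairs are adjacent if their fractional cycles share an edge. Cycles that share an edge have a 2-connected union, so a short path in this metric yields a cheap 2-connected subgraph of $G$.

Our first step routes a *group*, meaning a set of pairs of radius $D$ in this metric. We pay a constant times the LP cost of the edges that the group uses, and every pair gets a cycle of cost $O(D)$. The outline follows the single-sink algorithm of [2]: buy a 2-connected network, choose centers in it, and join each terminal to two centers. In our version the centers are spaced by cost, as in shallow-light trees [15], and a depth-first search tree replaces the clustering procedure of [2].

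Our second step partitions the pairs into groups. Standard region growing [4], applied to each of the $O(\log h)$ length scales, already gives an $O(\log h)$ approximation. To do better, we merge $\Theta(\log\log h)$ consecutive scales into one band. This is affordable for pairs around which the metric grows slowly, because their groups can be given small radius. The remaining pairs are treated one scale at a time, and we show that each edge is used by such pairs in only a few bands. This last argument is a telescoping of ball sizes, in the manner of Fakcharoenphol, Rao and Talwar [10].

### 1.3 Related work.

In the *uniform* cost model, bandwidth $b$ on edge $e$ costs $c_ef(b)$ for a common sub-additive function $f$. In the *non-uniform* model each edge has its own function.

Without protection, tree embeddings give an $O(\log n)$ approximation for uniform costs on $n$ nodes [3, 10]. Mansour and Peleg [17] used light spanners for the single-cable case. Applying the spanners of Chechik and Wulff-Nilsen [6] to the terminals of each tree of an approximate Steiner forest gives a ratio of $O(\log h/\log\log h)$ in that case. For non-uniform costs, Chekuri and Jain [7] bounded the LP gap polylogarithmically, and Gholami and Hajiaghayi [12] recently determined it to be $\Theta(\log h)$. The rounding in [12] also controls each route separately, but it provides one path per pair.

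With protection, [2] also contains a constant-factor approximation for the single-sink single-cable problem. Chekuri and Korula [9] studied the single-sink problem under more general costs. Gupta, Krishnaswamy and Ravi [14] gave an $O(\log^2 n)$ approximation for uniform costs and two edge-disjoint paths. Chekuri and Jain [8] obtained a polylogarithmic approximation for two node-disjoint paths under general sub-additive costs. The cost models of [8, 14] are broader than ours. To our knowledge, no logarithmic ratio was previously known for the multi-commodity single-cable problem with either kind of protection.

On the negative side, Andrews [1] ruled out an $O(\log^{1/4-\epsilon}n)$ approximation unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. As noted in [2], this applies to the single-cable model and extends to the protected problem.

## 2. Buy-at-bulk with protection for a single group.

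After setting up the relaxation and defining groups, we route a group in three steps.

- **Connectivity:** Find a subgraph $F$ in which every pair of the group lies on a cycle.
- **Clustering:** In each expensive block of $F$, choose a few centers so that every other node has short disjoint paths to two of them.
- **Routing:** Link every center to a common root cycle.

Throughout, "2-connected" means 2-node-connected with at least three nodes. Any two nodes of such a graph lie on a common cycle. We also use the following standard facts.

**Proposition 2.1.** *Let $H$ be 2-connected.*

*(a) If $H'$ is 2-connected and shares at least two nodes with $H$, then $H\cup H'$ is 2-connected.*

*(b) If $P$ is a simple path whose ends are distinct nodes of $H$, then $H\cup P$ is 2-connected.*

*Proof.* Delete any one node. In (a), the remainders of $H$ and $H'$ are connected and still intersect. In (b), the remainder of $H$ is connected, and every remaining node of $P$ can follow $P$ to a remaining end. □

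### 2.1 LP relaxation and groups.

Let $\mathcal Q_i$ be the set of simple cycles through $s_i$ and $t_i$. The following is the multi-commodity form of the cycle relaxation in [2].
$$
\begin{aligned}
\mathsf{LP}:\quad\min\ \ &\sum_{e\in E}c_ex_e+\sum_{i=1}^h\frac{\mathsf{dem}(i)}{\mu}\sum_{Q\in\mathcal Q_i}c(Q)f_i(Q) &&&&\text{(1a)}\\
\text{s.t.}\ \ &\sum_{Q\in\mathcal Q_i:\,e\in Q}f_i(Q)\le x_e &&\forall e\in E,\ 1\le i\le h &&\text{(1b)}\\
&\sum_{Q\in\mathcal Q_i}f_i(Q)=1 &&\forall\, 1\le i\le h &&\text{(1c)}\\
&x,f\ge 0. &&&&\text{(1d)}
\end{aligned}
$$
For $b>0$ we have $\lceil b/\mu\rceil\le 1+b/\mu\le2\lceil b/\mu\rceil$. Hence the optimum of $\mathsf{LP}$ is at most $2\,\mathrm{OPT}$, and any solution $Q_1,\dots,Q_h$ costs at most
$$c\Big(\bigcup_iQ_i\Big)+\sum_i\frac{\mathsf{dem}(i)}{\mu}\,c(Q_i).\tag{2}$$

Separation for the dual of $\mathsf{LP}$ asks for a cheapest cycle through two given nodes under non-negative weights. This can be found in polynomial time [18]. The ellipsoid method [13] therefore yields, in polynomial time, an optimal solution with polynomially many nonzero variables.

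Fix any feasible solution $(x,f)$ with an explicitly listed support, and put
$$X=\sum_ec_ex_e,\qquad L_i=\sum_{Q\in\mathcal Q_i}c(Q)f_i(Q).$$
Constraint (1b) gives $L_i\le X$.

Call pair $i$ *cheap* if some cycle in $\mathcal Q_i$ costs at most $X/h$. We route each cheap pair on its cheapest cycle. That cycle costs at most $L_i$, and all these cycles together cost at most $X$.

Let $I$ be the set of remaining pairs, and assume it is nonempty. Then
$$0<X/h<L_i\le X\qquad\text{for all } i\in I.\tag{3}$$

Next we filter the solution, as in [16]. A cycle $Q\in\mathcal Q_i$ is *retained* for $i\in I$ if $f_i(Q)>0$ and $c(Q)\le2L_i$. By Markov's inequality, the retained cycles of $i$ have total $f_i$-value at least $1/2$. Let $E_i$ be the set of their edges. For $A\subseteq I$, let $E(A)=\bigcup_{i\in A}E_i$ and define the *mass* of $A$ as
$$m(A)=\sum_{e\in E(A)}c_ex_e .$$
Mass is monotone and sub-additive. By (1b), $m(\{i\})$ is at least the sum of $c(Q)f_i(Q)$ over the retained cycles of $i$, and each of these cycles costs more than $X/h$. Thus
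$$X/(2h)<m(A)\le X\qquad\text{for all nonempty }A\subseteq I.\tag{4}$$

The *overlap graph* has node set $I$. Distinct pairs $i,j$ are adjacent in it if $E_i\cap E_j\ne\varnothing$, and this adjacency has length $\max\{L_i,L_j\}$. Let $d$ be its shortest-path distance, with $d=\infty$ between different components.

A set $A\subseteq I$ is a *$D$-group with root $\rho\in A$* if
$$L_i\le D\quad\text{and}\quad d(i,\rho)\le D\qquad\text{for all }i\in A .$$
Here $d$ always refers to the entire overlap graph, so shortest paths may leave $A$. For the rest of this section we fix such a group, together with a retained cycle $Q^*$ of $\rho$.

### 2.2 Connectivity.

We use the following theorem of Fleischer, Jain and Williamson [11], on node connectivity with requirements at most two. Let a graph with node set $V$, non-negative edge costs $c$, and a set of pairs be given. Write $\delta(S,S')$ for the set of edges between $S$ and $S'$. Suppose that a vector $y$ with entries in $[0,1]$ satisfies
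$$\sum_{e\in\delta(S,S')}y_e\ \ge\ 2-|V\setminus(S\cup S')|\tag{5}$$
whenever $S,S'$ are disjoint node sets that contain the two respective ends of some pair. Then one can find, in deterministic polynomial time, a subgraph of cost at most $2\sum_ec_ey_e$ in which every pair has two internally node-disjoint paths.

**Lemma 2.1.** *We can find in polynomial time a subgraph $F$, with edges in $E(A)$, such that $c(F)\le4m(A)$ and every pair of $A$ lies on a cycle of $F$.*

*Proof.* Work in the graph $(V,E(A))$ and set $y_e=\min\{1,2x_e\}$. Fix $i\in A$. The incidence vector of each retained cycle of $i$ satisfies the inequalities (5) for pair $i$. So does the average of these vectors with weights proportional to $f_i$. This average is at most 1 in every coordinate. It is also at most $2x$, because the retained cycles have total value at least $1/2$. Hence $y$ dominates it and satisfies (5). Now apply the theorem. □

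### 2.3 Clustering.

The routing step needs only the statement of the next lemma, so its proof is postponed to Section 2.5.

**Lemma 2.2.** *Let $B$ be a 2-connected graph with non-negative edge costs, and let $0<D\le c(B)$. We can find in polynomial time a set $Z$ of at most $3c(B)/D$ nodes, called* centers, *with the following property. Every node of $B$ outside $Z$ lies on a simple path in $B$ that costs at most $2D$ and whose ends are two distinct centers.*

Call a block of $F$ *large* if it is 2-connected and costs at least $D$. We apply the lemma to each large block. Since blocks are edge-disjoint, this creates at most $3c(F)/D$ centers in all.

### 2.4 Routing.

**Lemma 2.3.** *For each node $z$ incident to an edge of $E(A)$, we can find in polynomial time a 2-connected subgraph $J(z)$ of $G$ that contains $z$ and $Q^*$ and costs at most $8D$.*

*Proof.* The node $z$ lies on a retained cycle $Q$ of some $i\in A$. Let $i=i_0,i_1,\dots,i_q=\rho$ be a shortest path in the overlap graph. For $1\le a\le q$, choose an edge $e_a\in E_{i_{a-1}}\cap E_{i_a}$.

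For each $0\le a\le q$, choose retained cycles $Q_a^-$ and $Q_a^+$ of $i_a$, possibly equal, as follows. Set $Q_0^-=Q$ and $Q_q^+=Q^*$. For $1\le a\le q$, let $Q_{a-1}^+$ and $Q_a^-$ both contain $e_a$.

Consecutive cycles in the sequence $Q_0^-,Q_0^+,Q_1^-,\dots,Q_q^+$ share either the two terminals of a pair or the two ends of an edge. By Proposition 2.1(a), their union $J(z)$ is 2-connected. The $a$-th step of the path has length at least $L_{i_a}$, so
$$c(J(z))\le4\sum_{a=0}^qL_{i_a}\le4\big(L_i+d(i,\rho)\big)\le8D. \qquad\square$$

**Theorem 2.1.** *For a $D$-group $A$, we can find in polynomial time cycles $Q_i\in\mathcal Q_i$, $i\in A$, such that*
$$c\Big(\bigcup_{i\in A}Q_i\Big)\le100\,m(A)\qquad\text{and}\qquad c(Q_i)\le36D\ \text{ for all } i\in A .$$

*Proof.* Let $H$ be the union of $F$ and the graphs $J(z)$ over all centers $z$. Then
$$c(H)\le c(F)+\frac{3c(F)}{D}\cdot8D=25\,c(F)\le100\,m(A).$$
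Let $Q_i$ be a cheapest cycle through $s_i$ and $t_i$ in $H$. It remains to bound its cost.

By Lemma 2.1, some 2-connected block $B$ of $F$ contains both $s_i$ and $t_i$. If $B$ is not large, then $c(Q_i)\le c(B)<D$.

Suppose $B$ is large. For each $v\in\{s_i,t_i\}$, select the following subgraphs of $H$. If $v$ is a center of $B$, select $J(v)$. Otherwise select the path through $v$ given by Lemma 2.2, together with $J(z)$ and $J(z')$ for its two ends $z,z'$.

All the selected graphs $J(\cdot)$ contain $Q^*$, so their union is 2-connected by Proposition 2.1(a). By Proposition 2.1(b), it remains so when the selected paths are added. The resulting graph contains $s_i$ and $t_i$, and hence a cycle through both. Its cost is at most $4\cdot8D+2\cdot2D=36D$. □

### 2.5 Proof of Lemma 2.2.

Let $T$ be a depth-first search tree of $B$. Every edge of $B$ joins a node to one of its ancestors in $T$. Give each node $v$ a weight $w(v)$ equal to the total cost of the edges of $B$ incident to it. These weights sum to $2c(B)$.

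Process $T$ from the leaves upward. The *residual set* of $v$ consists of $v$ and the residual sets of those children of $v$ that are not centers. Make $v$ a center if its residual set has weight at least $D$, or if $v$ is the root. Distinct centers have disjoint residual sets. Therefore
$$|Z|\le2c(B)/D+1\le3c(B)/D .$$

Call the components of $T\setminus Z$ *pieces*. A piece $K$ is the residual set of its top node, which is not a center. Hence the edges of $B$ with an end in $K$ have total cost less than $D$. The parent of the top node of $K$ is a center, which we denote by $p(K)$.

Fix a node $v$ in a piece $K$. Put $p=p(K)$ and $Y=V(B)\setminus(K\cup\{p\})$. If $Y$ were empty, every edge of $B$ would have an end in $K$, contradicting $c(B)\ge D$. So $Y\neq\varnothing$.

We first find two paths from $v$, one to $p$ and one to $Y$, by a contraction argument like that of [2, Proposition 2.2]. Identify the nodes of $Y$ into a single node $o$. In the resulting graph, no node $z\ne v$ meets every path from $v$ to $\{p,o\}$:

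- If $z=o$, the tree path from $v$ to $p$ avoids $z$.
- If $z\in K\cup\{p\}$, then $B\setminus z$ is connected and contains $Y$, so some path from $v$ to $o$ avoids $z$.

By the fan version of Menger's theorem, $B$ contains a path $P$ from $v$ to $p$ and a path $P'$ from $v$ to some $u\in Y$ that share only $v$. All nodes of these paths other than $p$ and $u$ lie in $K$.

If $u$ is a center, then $P\cup P'$ is the required path. Otherwise $u$ belongs to a piece $K'\ne K$, and we claim that $p(K')\ne p$. If not, the top nodes of $K$ and $K'$ are different children of $p$. Then no node of either piece is an ancestor of a node of the other. But the last edge of $P'$ joins the two pieces, which is impossible for a depth-first search tree.

Extend $P'$ from $u$ up the tree to $p(K')$. The extension lies in $K'\cup\{p(K')\}$, which is disjoint from $K\cup\{p\}$. We obtain a simple path through $v$ whose ends are the distinct centers $p$ and $p(K')$. Each of its edges has an end in $K$ or in $K'$, so it costs less than $2D$. All these steps take polynomial time. □

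## 3. From a single group to multi-commodity.

By Theorem 2.1, it now suffices to partition $I$ into groups of small total mass, each with a radius that is small relative to the values $L_i$ of its members.

Fix a power of two $\lambda$ with $2\le\lambda\le h$, and set
$$g=\lambda^2,\qquad R=2g+10 .$$
Note that $R\le\lambda^5$ and $\log_\lambda h\ge1$.

For each integer $p\ge0$, let $\Delta_p=X/\lambda^p$. *Band $p$* consists of the pairs $i\in I$ with $\Delta_p/\lambda<L_i\le\Delta_p$. By (3), the bands partition $I$, and at most $\lceil\log_\lambda h\rceil\le2\log_\lambda h$ of them are nonempty.

Let $\mathsf{ball}(i,r)=\{j\in I: d(i,j)\le r\}$. A pair $i$ in band $p$ is *crowded* if
$$|\mathsf{ball}(i,R\Delta_p)|>2^g\,|\mathsf{ball}(i,2\Delta_p)|,$$
and it is *calm* otherwise. These balls contain pairs from all bands. Neither the balls nor the classification change as the algorithm proceeds.

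### 3.1 Region growing.

We handle both kinds of pairs with one procedure. Its input is a set $U_0\subseteq I$, a *step* $\Delta$ with $L_i\le\Delta$ for all $i\in U_0$, and a *factor* $\gamma$. It maintains the set $U$ of pairs not yet grouped, initially $U_0$. Write $U(i,r)=U\cap\mathsf{ball}(i,r)$.

While $U\ne\varnothing$, choose $\rho\in U$ and an integer $k\ge0$ such that
$$m\big(U(\rho,(k+1)\Delta)\big)\le\gamma\, m\big(U(\rho,k\Delta)\big).\tag{6}$$
Output $U(\rho,(k+1)\Delta)$, which is a $(k+1)\Delta$-group with root $\rho$, and delete it from $U$. The choice of $\rho$ and $k$ is specified in Sections 3.2 and 3.3.

**Lemma 3.1.** *The groups output by this procedure have total mass at most $\gamma\,m(U_0)$.*

*Proof.* Call $U(\rho,k\Delta)$ the *core* of the group it defines. Suppose $j\in U$ and $E_j$ meets $E_i$ for some $i$ in the core. Then $d(i,j)\le\Delta$, so $j$ is deleted along with this group. Consequently, the sets $E(\cdot)$ of different cores are disjoint subsets of $E(U_0)$. The masses of the cores thus sum to at most $m(U_0)$, and (6) completes the proof. □

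### 3.2 Calm pairs.

**Lemma 3.2.** *The calm pairs can be partitioned in polynomial time into groups of total mass at most $4X\log_\lambda h$. Each calm pair $i$ is placed in a $D$-group with $D\le2\lambda^3L_i$.*

*Proof.* For each band $p$, run the procedure on its calm pairs with $\Delta=\Delta_p$ and $\gamma=2$. In each iteration choose $\rho\in U$ to maximize $m(U(\rho,4\Delta))$. We claim that
$$m\big(U(\rho,(g+4)\Delta)\big)\le2^g\,m\big(U(\rho,4\Delta)\big).\tag{7}$$

Let $N$ be a maximal subset of $U(\rho,(g+4)\Delta)$ whose members are at distance more than $4\Delta$ from one another. The sets $\mathsf{ball}(j,2\Delta)$ for $j\in N$ are disjoint. Let $j_0\in N$ have the smallest of them. All of them lie within distance $2(g+4)\Delta+2\Delta=R\Delta$ of $j_0$. Since $j_0$ is calm,
$$|N|\cdot|\mathsf{ball}(j_0,2\Delta)|\le|\mathsf{ball}(j_0,R\Delta)|\le2^g\,|\mathsf{ball}(j_0,2\Delta)| .$$
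Hence $|N|\le2^g$. By maximality of $N$, the sets $U(j,4\Delta)$ for $j\in N$ cover $U(\rho,(g+4)\Delta)$. Sub-additivity of mass and the choice of $\rho$ now give (7).

By (7), the mass cannot more than double in each of the $g$ steps from radius $4\Delta$ to radius $(g+4)\Delta$. So (6) holds for some $k\in\{4,\dots,g+3\}$, and we choose such a $k$. For every member $i$ of the resulting group,
$$D=(k+1)\Delta\le(\lambda^2+4)\lambda L_i\le2\lambda^3L_i .$$
By Lemma 3.1, each nonempty band contributes mass at most $2X$. There are at most $2\log_\lambda h$ such bands. □

### 3.3 Crowded pairs.

Let $C_p$ be the set of crowded pairs in band $p$. Although there may be many crowded pairs, the sets $C_p$ have little mass in total.

**Lemma 3.3.** $\displaystyle\sum_pm(C_p)\le\frac{5\log h}{\lambda^2}\,X.$

*Proof.* It suffices to show that each edge $e$ belongs to $E(C_p)$ for at most $5(\log h)/g$ values of $p$.

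Fix a residue class modulo 5, and suppose it contains $q\geq1$ such values of $p$. Let $r_1<\dots<r_q$ be the corresponding scales $\Delta_p$, so that $r_{a+1}\ge\lambda^5r_a\ge Rr_a$. From the band of scale $r_a$, choose a crowded pair $i_a$ with $e\in E_{i_a}$.

The pairs $i_a$ and $i_{a+1}$ are adjacent in the overlap graph, so $d(i_a,i_{a+1})\le r_{a+1}$. It follows that
$$\mathsf{ball}(i_a,Rr_a)\subseteq\mathsf{ball}(i_{a+1},2r_{a+1}).$$
Since every $i_a$ is crowded, induction on $a$ gives $|\mathsf{ball}(i_a,Rr_a)|>2^{ga}$. No ball contains more than $h$ pairs, so $q<(\log h)/g$. Summing over the five residue classes proves the lemma. □

**Lemma 3.4.** *The crowded pairs can be partitioned in polynomial time into groups of total mass at most $10X\log_\lambda h$. Each crowded pair $i$ is placed in a $D$-group with $D\le6L_i\log_\lambda h$.*

*Proof.* Split each $C_p$ into the $\log\lambda$ classes
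$$\{i\in C_p:\Delta/2<L_i\le\Delta\},\qquad \Delta=\Delta_p,\ \Delta_p/2,\ \dots,\ 2\Delta_p/\lambda .$$
Run the procedure on each class with its own step $\Delta$ and with $\gamma=\lambda$. In each iteration choose any $\rho\in U$ and the least $k\geq 0$ that satisfies (6).

If (6) fails for $0,\dots,k-1$, then by (4),
$$X\ge m\big(U(\rho,k\Delta)\big)\ge\lambda^k\,m(\{\rho\})>\lambda^kX/(2h).$$
So the least such $k$ exists, and $k<\log_\lambda(2h)\le2\log_\lambda h$. For every member $i$ of the group we have $\Delta<2L_i$, and therefore $D=(k+1)\Delta\le6L_i\log_\lambda h$.

By Lemma 3.1, each class within $C_p$ contributes mass at most $\lambda\,m(C_p)$. By Lemma 3.3, the total is at most
$$\lambda\log\lambda\sum_pm(C_p)\le\frac{5\log\lambda\,\log h}{\lambda}\,X=\frac{5\log^2\lambda}{\lambda}\,X\log_\lambda h\le10X\log_\lambda h .$$
The last step uses $y^2\le2^{y+1}$ for the positive integer $y=\log\lambda$. □

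### 3.4 The approximation ratio.

**Theorem 3.1.** *Let $(x,f)$ be a feasible solution to $\mathsf{LP}$ with an explicitly listed support, and let $\lambda$ be a power of two with $2\le\lambda\le h$. In deterministic polynomial time we can find cycles $Q_i\in\mathcal Q_i$ such that*
$$c\Big(\bigcup_{i=1}^hQ_i\Big)\le1401\,X\log_\lambda h
\qquad\text{and}\qquad
c(Q_i)\le\max\{72\lambda^3,\ 216\log_\lambda h\}\,L_i\ \text{ for all } i .$$
*For a suitable $\lambda$, both factors are $O(\log h/\log\log h)$.*

*Proof.* Route the cheap pairs as in Section 2.1. Partition $I$ by Lemmas 3.2 and 3.4, and apply Theorem 2.1 to every group.

The groups have total mass at most $14X\log_\lambda h$. The union of all cycles therefore costs at most $X+1400X\log_\lambda h$. A cheap pair has $c(Q_i)\le L_i$. Any other pair has $c(Q_i)\le36D$, where $D\le\max\{2\lambda^3,6\log_\lambda h\}L_i$.

For the final assertion, let $\lambda$ be the largest power of two not exceeding $\max\{2,(\log h)^{1/4}\}$. Then $\log_\lambda h=O(\log h/\log\log h)$ and $\lambda^3=O(\log^{3/4}h)$. □

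Apply Theorem 3.1 to an optimal solution of $\mathsf{LP}$. By (2), the resulting cycles cost at most
$$O\Big(\frac{\log h}{\log\log h}\Big)\Big(X+\sum_i\frac{\mathsf{dem}(i)}{\mu}L_i\Big).$$
The second factor is the optimum of $\mathsf{LP}$, which is at most $2\,\mathrm{OPT}$. This proves our main result.

**Theorem 3.2.** *The node-protected multi-commodity single-cable buy-at-bulk problem, with arbitrary positive demands, has a deterministic polynomial-time $O(\log h/\log\log h)$ approximation. The integrality gap of $\mathsf{LP}$ is $O(\log h/\log\log h)$.*

### 3.5 Edge protection and length budgets.

**Corollary 3.1.** *The multi-commodity single-cable problem in which each pair requires two edge-disjoint paths has a deterministic polynomial-time $O(\log h/\log\log h)$ approximation.*

*Proof.* We use the standard reduction. For each node $v$, add a node $v_e$ for every edge $e$ incident to $v$. Join $v$ and these new nodes by a clique of zero-cost edges. Replace each original edge $e=uv$ by an edge $u_ev_e$ of cost $c_e$.

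Two edge-disjoint $s_i$–$t_i$ paths in $G$ lift to two internally node-disjoint paths in the new graph, because they use different nodes $v_e$. Conversely, contracting the cliques turns a cycle through $s_i$ and $t_i$ into two edge-disjoint walks, from which we extract paths. Neither transformation increases the bandwidth on an edge of positive cost, so Theorem 3.2 applies. □

**Corollary 3.2.** *Let budgets $\Lambda_1,\dots,\Lambda_h$ be given. Suppose some subgraph $H^*$ contains, for every $i$, a cycle through $s_i$ and $t_i$ of cost at most $\Lambda_i$. In deterministic polynomial time we can find a subgraph of cost $O(\log h/\log\log h)\,c(H^*)$ that contains, for every $i$, such a cycle of cost $O(\log h/\log\log h)\,\Lambda_i$.*

*Proof.* Minimize $X$ subject to (1b)–(1d) and the linear constraints $L_i\le\Lambda_i$. The optimum is at most $c(H^*)$. Dual separation is again a cheapest-cycle computation with non-negative weights. Round the solution by Theorem 3.1. □

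## 4. Conclusions.

We have reduced the approximation ratio for protected multi-commodity single-cable buy-at-bulk from $O(\log^3h)$ to $O(\log h/\log\log h)$. We have not optimized the constants, and we do not prove a matching lower bound. A gap to the hardness result of [1] remains.

Two extensions appear to need new ideas. The first is to several cable types: Theorem 2.1 uses the fact that one edge cost measures both the price of building a route and the price of using it. The second is to three or more disjoint paths. There, two route systems that share an edge need not have a 3-connected union, so Lemma 2.3 has no direct analogue.
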